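\documentclass{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{\Large Optimal Temperature Dependence in Uniform-in-Time Propagation of Chaos\\ for Mean-Field Neural Networks}
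\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field Langevin dynamics (MFLD) describes noisy gradient training of an infinitely wide two-layer network at temperature $\lambda$. At equilibrium, a network of width $N$ approximates this limit with an error $O(1/N)$ that is free of logarithmic Sobolev inequality (LSI) constants \citep{nitanda2024}. We determine the corresponding error along the whole trajectory. First, we prove that the mean squared difference between the finite- and infinite-width predictions at time $t$ is at most $\mathrm{poly}(t,1/\lambda)\exp(O(\Delta/\lambda^2))/N$, where $\Delta$ is the decrease of the objective up to time $t$. This estimate uses no LSI. With weight decay it yields the uniform-in-time bound $\exp(O(\lambda^{-2}))/N$, whereas the usual combination of Gr\"onwall's inequality with an LSI requires a width doubly exponential in $1/\lambda$. Second, we construct smooth problems with convex loss and Gaussian initialization in which no network of width below $\exp(c\lambda^{-2})$ follows its mean-field limit to accuracy $\lambda^{10}$. The optimal constant in uniform-in-time propagation of chaos is therefore $\exp(\Theta(\lambda^{-2}))$, which exceeds every power of the inverse LSI constant.
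\end{abstract}

\section{Introduction}
Let $h(x,\cdot)$ be a neuron with parameter $x\in\bR^d$, and let $h_\mu=\bE_{X\sim\mu}[h(X,\cdot)]$ be the two-layer network associated with a distribution $\mu$. We study its training through the objective
\begin{equation}\label{eq:objective}
\cL(\mu)=F(\mu)+\lambda\Ent(\mu),
\end{equation}
where $F$ is a regularized empirical risk, convex in $\mu$, and $\Ent$ is the negative entropy. This point of view underlies the global convergence theory of wide networks \citep{mei2018,chizat2018}. The Wasserstein gradient flow of \eqref{eq:objective} is the {\it mean-field Langevin dynamics} (MFLD) \citep{mei2018,hu2021}:
\begin{equation}\label{eq:mfld}
\rd X_t=-\nabla\frac{\delta F(\mu_t)}{\delta\mu}(X_t)\rd t+\sqrt{2\lambda}\,\rd W_t,\qquad\mu_t=\mathrm{Law}(X_t).
\end{equation}
Its objective gap decays like $\exp(-2\alpha\lambda t)$ \citep{nitanda2022,chizat2022}. Here $\alpha$ is an LSI constant, which can be as small as $\exp(-\Theta(1/\lambda))$. A network of width $N$ follows instead the particle system
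\begin{equation}\label{eq:particles}
\rd X^i_t=-\nabla\frac{\delta F(\mu_{\vX_t})}{\delta\mu}(X^i_t)\rd t+\sqrt{2\lambda}\,\rd W^i_t,\qquad\mu_{\vX_t}=\frac1N\sum_{i=1}^N\delta_{X^i_t}.
\end{equation}
The problem of {\it uniform-in-time propagation of chaos} is to find how large $N$ must be for \eqref{eq:particles} to stay close to \eqref{eq:mfld} at all times.

The end of training is well understood. \citet{chen2022} and \citet{suzuki2023b} showed that the particle system reaches the optimal value of \eqref{eq:objective} up to $O(\lambda/(\alpha N))$. \citet{nitanda2024} removed $\alpha$ from this error, and \citet{chewi2024} and \citet{nitanda2025} supplied convergence rates independent of $N$. These results compare both systems with the minimizer $\mu_*$, so they become informative only after a time of order $1/(\alpha\lambda)$. Before that time, the general tool is Gr\"onwall's inequality, which gives an error $e^{Ct}/N$. To cover all times with these two estimates one needs $N\geq\exp(C/(\alpha\lambda))$, which is doubly exponential in $1/\lambda$.

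Better rates in $N$ are available under additional structure: super-quadratic confinement \citep{suzuki2023a}, positive definite pair interactions on the torus \citep{delarue2021}, and displacement convexity or weak interaction \citep{lacker2023,arnese2026}. For noiseless training, \citet{chen2020}, \citet{glasgow2025} and \citet{glasgow2026} go beyond the Gr\"onwall horizon under conditions on the mean-field trajectory, such as integrability of the square root of the excess loss. To our knowledge, these works leave open how the required width depends on $\lambda$ in a general landscape. In particular, they do not decide whether the LSI-free error at equilibrium extends to the trajectory.

\subsection{Contributions}
We answer both questions for networks with bounded smooth neurons.
\begin{itemize}
\item We prove a propagation of chaos bound that is polynomial in time and exponential only in $(\cL(\mu_0)-\cL(\mu_t))/\lambda^2$ (Theorem \ref{thm:finite}). It needs neither an LSI nor weight decay, and has no explicit dependence on the dimension or the sample size.
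\item As an application, we obtain the uniform-in-time error $\exp(O(\lambda^{-2}))/N$ (Theorem \ref{thm:uniform}).
\item We prove that the order $\lambda^{-2}$ of the exponent is optimal (Theorem \ref{thm:lower} and Corollary \ref{cor:sharp}). Thus no bound of the form $\mathrm{poly}(1/\lambda,1/\alpha)/N$ holds along the trajectory.
\end{itemize}
The upper bound rests on a stability estimate for the linearization of \eqref{eq:mfld}. We measure a perturbation with the Hessian of $\cL$, and show that its growth rate is controlled by the dissipation of $\cL$ and by the speed of $\mu_t$ in the same norm. The velocity $\partial_t\mu_t$ is itself a solution of the linearized equation. Applying the estimate to it bounds the length of the trajectory, which closes the argument. For the lower bound, we use the fact that the response of a driven diffusion can have the opposite sign to its response at equilibrium. The feedback of a convex loss then amplifies fluctuations. Section \ref{sec:outline} explains both arguments.

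\subsection{Notations}
We write $|\cdot|$ for the Euclidean norm and $\ip{f,\nu}=\int f\,\rd\nu$ for a signed measure $\nu$. Measures are identified with their Lebesgue densities, and $\Ent(\mu)=\int\mu\log\mu$. For $\vx\in\bR^{dN}$, $\mu_\vx$ is the empirical measure. $\KL$, $\TV$ and $W_2$ denote relative entropy, total variation and the $2$-Wasserstein distance. For $a,a'\in\bR^n$, we set $(a,a')_n=\frac1n\sum_ja_ja'_j$ and $|a|_n^2=(a,a)_n$. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Preliminaries}
This section fixes the model and recalls the particle approximation results that we build on.

\subsection{Problem setting}
Given data $\{(z_j,y_j)\}_{j=1}^n\subset\mathcal Z\times\bR$, a loss $\ell$ and a coefficient $\lambda'\geq0$, we set
\[
F_0(\mu)=\frac1n\sum_{j=1}^n\ell(h_\mu(z_j),y_j),\qquad F(\mu)=F_0(\mu)+\lambda'\,\bE_{X\sim\mu}[|X|^2].
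\]
\begin{assumption}\label{ass}
There are $L,R,M>0$ with $\lambda\leq LR^2$ such that the following hold.
\begin{itemize}
\item For every $z\in\mathcal Z$, $h(\cdot,z)$ is smooth with bounded derivatives of all orders, $|h|\leq R$ and $|\nabla_xh|\leq M$.
\item Each $\ell_j=\ell(\cdot,y_j)$ is smooth, and on $[-R,R]$ it satisfies $|\ell_j'|\leq LR$, $0\leq\ell_j''\leq L$ and $R^2(\ell_j''')^2\leq L\ell_j''$.
\item The initial law $\mu_0$ has moments of all orders and a smooth positive density, and $\partial^k\mu_0/\mu_0$ has polynomial growth for every multi-index $k$.
\end{itemize}
\end{assumption}
This covers tanh and sigmoid neurons on bounded inputs, the squared and logistic losses, and Gaussian initialization. The higher derivatives of $h$ and the regularity of $\mu_0$ only justify computations, and they do not enter the bounds. Our results involve two dimensionless quantities, the strength of the interaction and the accumulated dissipation:
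\begin{equation}\label{eq:parameters}
b=\frac{LR^2}{\lambda}\geq1,\qquad\cD_t=\frac{LR^2}{\lambda^2}\big(\cL(\mu_0)-\cL(\mu_t)\big)\geq0 .
\end{equation}
If $\lambda'>0$, then $\cL$ has a unique minimizer $\mu_*$, and we write $\Delta_0=\cL(\mu_0)-\cL(\mu_*)$.

\subsection{Mean-field Langevin dynamics and finite-particle approximation}
Both \eqref{eq:mfld} and \eqref{eq:particles} have Lipschitz coefficients and are well posed. We always start the particles independently from $\mu_0$, and write $\mu^{(N)}_t=\mathrm{Law}(\vX_t)$. The particle system minimizes
\[
\cL^{(N)}(\mu^{(N)})=N\bE_{\vX\sim\mu^{(N)}}[F(\mu_\vX)]+\lambda\Ent(\mu^{(N)}).
\]
For $\lambda'>0$, \citet{nitanda2024} proved that $\frac1N\min\cL^{(N)}-\cL(\mu_*)\leq LR^2/(2N)$ and deduced
\begin{equation}\label{eq:previous}
\frac1NW_2^2(\mu^{(N)}_t,\mu_t^{\otimes N})\leq\frac4{\alpha\lambda}\Big(\frac{LR^2}{2N}+e^{-2\bar\alpha\lambda t}\Delta^{(N)}_0+e^{-2\alpha\lambda t}\Delta_0\Big).
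\end{equation}
Here $\bar\alpha$ and $\Delta_0^{(N)}$ are the LSI constant and the normalized initial gap of the particle system. In our setting one can take $\alpha=(2\lambda'/\lambda)e^{-2b}$. The last two terms of \eqref{eq:previous} do not vanish as $N\to\infty$. We look for bounds without such terms on the prediction error
\[
\cE_N(t)=\sup_{z\in\mathcal Z}\bE\big[|h_{\mu_{\vX_t}}(z)-h_{\mu_t}(z)|^2\big].
\]

\section{Main results}
We first state the LSI-free estimate, then its uniform-in-time consequence, and finally the lower bound.

\subsection{LSI-free propagation of chaos along the trajectory}
\begin{theorem}\label{thm:finite}
Suppose Assumption \ref{ass} holds and $\lambda'\geq0$. There is an absolute constant $C$ such that, with
\[
K_t=\Big(2b\Big(1+\frac{\lambda M^2t}{R^2}\Big)\Big)^C\exp(C\cD_t),
\]
we have for all $N\geq1$ and $t\geq0$
\[
\cE_N(t)\leq\frac{R^2K_t}N,\qquad\KL\Big(\mathrm{Law}\big((\vX_s)_{s\leq t}\big)\,\Big\|\,\mathrm{Law}\big((X_s)_{s\leq t}\big)^{\otimes N}\Big)\leq K_t .
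\]
\end{theorem}
The decrease of the objective takes the place that time has in Gr\"onwall's inequality. A long plateau therefore costs only a polynomial factor, however slowly the dynamics mixes. If the objective decreases by $O(\lambda^2\log(1/\lambda))$, as it does from a sufficiently warm start, a width polynomial in $t$ and $1/\lambda$ suffices.

\subsection{Application: uniform-in-time propagation of chaos}
With weight decay, the dependence on $t$ can be removed.
\begin{theorem}\label{thm:uniform}
Suppose Assumption \ref{ass} holds and $\lambda'>0$. There is an absolute constant $C$ such that for all $N\geq1$,
\[
\sup_{t\geq0}\cE_N(t)\leq\frac{R^2K_\infty}N,\qquad K_\infty=\Big(1+\frac{\lambda M^2}{\lambda'R^2}\Big)^C\exp\Big(C\frac{LR^2}{\lambda}\Big(1+\frac{\Delta_0}\lambda\Big)\Big).
\]
\end{theorem}
For example, take $\mu_0=\mathcal N(0,\frac\lambda{2\lambda'}I_d)$, which minimizes $\cL-F_0$. Then $\Delta_0\leq2LR^2$, and the exponent is $O(L^2R^4/\lambda^2)$ in every dimension. We also obtain approximate independence of the neurons at all times. Let $\mu^{(N)}_{t,1:k}$ be the law of the first $k$ particles.
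\begin{corollary}\label{cor:tv}
Under the conditions of Theorem \ref{thm:uniform}, after enlarging $C$, we have for all $k\leq N$
\[
\sup_{t\geq0}\TV^2(\mu^{(N)}_{t,1:k},\mu_t^{\otimes k})\leq\frac{kK_\infty(1+\log N)}N .
\]
\end{corollary}

\subsection{A matching lower bound}
The factor $\exp(O(\lambda^{-2}))$ is far larger than $1/\alpha$. The next theorem shows that it is necessary.
\begin{theorem}\label{thm:lower}
There are constants $L,R,M,c,C,\lambda_0>0$ with the following property. For every $\lambda\in(0,\lambda_0)$ there is a problem satisfying Assumption \ref{ass}, with $d=n=2$, $\lambda'=\lambda^6$, $\mu_0=\mathcal N(0,I_2)$ and $\Delta_0\leq C$, such that
\[
\sup_{t\leq2\lambda^{-3}}\cE_N(t)\geq\lambda^{10}\qquad\text{for every }N\leq\exp(c\lambda^{-2}).
\]
Each derivative of the neuron is bounded uniformly in $\lambda$.
\end{theorem}
To compare the two bounds, consider all problems at temperature $\lambda$ that satisfy Assumption \ref{ass} with $L,R,M,\Delta_0\leq B$ and $\lambda'\geq\lambda^B$, for arbitrary $d$ and $n$. Let $\mathsf C_B(\lambda)$ be the smallest constant such that $\sup_t\cE_N(t)\leq\mathsf C_B(\lambda)/N$ for all these problems and all $N$.
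\begin{corollary}\label{cor:sharp}
For every sufficiently large fixed $B$, we have $\log\mathsf C_B(\lambda)=\Theta(\lambda^{-2})$ as $\lambda\to0$.
\end{corollary}
\begin{proof}
Since $\lambda M^2/(\lambda'R^2)\leq B^3\lambda^{-B}$, Theorem \ref{thm:uniform} gives the upper bound. Theorem \ref{thm:lower} with $N=\lfloor\exp(c\lambda^{-2})\rfloor$ gives the lower bound.
\end{proof}
The lower bound also applies to the Wasserstein distance. An optimal coupling gives
\[
\cE_N(t)\leq\frac{2M^2}NW_2^2(\mu^{(N)}_t,\mu_t^{\otimes N})+\frac{2R^2}N .
\]
In Theorem \ref{thm:lower} we have $\alpha\geq e^{-C/\lambda}$. Hence the last two terms of \eqref{eq:previous} cannot be dropped, even if the first is multiplied by an arbitrary power of $1/\alpha$.

\section{Proof outline and key results}\label{sec:outline}
For the upper bounds we use the variables $Mx/R$ and $\lambda M^2t/R^2$, divide $h$ by $R$, and keep the same letters. Put
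\[
h_j=h(\cdot,z_j),\qquad h=(h_j)_{j=1}^n,\qquad G_j(a)=\frac{\ell_j(Ra)}\lambda,\qquad\varepsilon=\frac{2\lambda'R^2}{\lambda M^2}.
\]
Then $|h_j|\leq1$ and $|\nabla h_j|\leq1$. On $[-1,1]$ we have $|G_j'|\leq b$, $0\leq G_j''\leq b$ and $(G_j''')^2\leq bG_j''$. Write $G'(m)=(G_j'(m_j))_j$ and
\[
m_t=\ip{h,\mu_t},\quad A_t=\mathrm{diag}\big(G_j''(m_{t,j})\big),\quad V_t=\frac\varepsilon2|x|^2+(G'(m_t),h)_n,\quad g_t=\log\mu_t+V_t .
\]
MFLD now has generator $\cA_t=\Delta-\nabla V_t\cdot\nabla$, and $\partial_t\mu_t=\nabla\cdot(\mu_t\nabla g_t)$. Let $P_{s,t}$ be its transition operators, and let $\|\cdot\|_t$ be the norm of $L^2(\mu_t)$. Define
\[
I_t=\|\nabla g_t\|_t^2,\qquad w_t=\partial_t\log\mu_t,\qquad J_t=\|w_t\|_t^2+(\dot m_t,A_t\dot m_t)_n .
\]
The dissipation identity $\frac{\rd}{\rd t}\cL(\mu_t)=-\lambda I_t$ gives $\cD_t=b\int_0^tI_s\rd s$.

We linearize the flow, and add a forcing vector field $\zeta_t$:
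\begin{equation}\label{eq:linear}
\partial_t\nu_t=\Delta\nu_t+\nabla\cdot(\nu_t\nabla V_t)+\nabla\cdot\big(\mu_t(\nabla v_t+\zeta_t)\big),\qquad\theta_t=\ip{h,\nu_t},\quad v_t=(A_t\theta_t,h)_n .
\end{equation}
Set $u_t=\nu_t/\mu_t$ and $r_t=u_t+v_t$. We measure the perturbation by
\[
E_t=\|u_t\|_t^2+(\theta_t,A_t\theta_t)_n .
\]
This is the Hessian of $\cL/\lambda$ at $\mu_t$, and its second term is nonnegative because the loss is convex. It is the quadratic version of the sum of relative entropy and Bregman divergence in \citet{nitanda2024}, and of the modulated free energy of \citet{bresch2019}. Lemma \ref{lem:regularity} constructs the solutions of \eqref{eq:linear} that we use and justifies the integrations by parts below.

\begin{proposition}\label{prop:energy}
Let $\gamma_t=\min\{3\sqrt{bI_t},\ 5\sqrt{bJ_t}+8bI_t\}$. For almost every $t$,
\begin{equation}\label{eq:energy}
\dot E_t\leq-\|\nabla r_t\|_t^2+\gamma_tE_t+2\|\zeta_t\|_t^2 .
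\end{equation}
\end{proposition}
\begin{proof}
We omit the index $t$. Equation \eqref{eq:linear} reads $\partial_t\nu=\nabla\cdot(\mu(\nabla r+u\nabla g+\zeta))$. Therefore
\begin{align*}
\frac{\rd}{\rd t}\|u\|^2&=2\int u\,\partial_t\nu-\int u^2\partial_t\mu=-2\ip{\nabla u\cdot(\nabla r+\zeta),\mu},\\
\frac{\rd}{\rd t}(\theta,A\theta)_n&=-2\ip{\nabla v\cdot(\nabla r+u\nabla g+\zeta),\mu}+(\theta,\dot A\theta)_n .
\end{align*}
Put $\mathcal C=\ip{u\nabla v\cdot\nabla g,\mu}$. Adding the two identities and using Young's inequality gives
\begin{equation}\label{eq:energy0}
\dot E\leq-\tfrac32\|\nabla r\|^2+2\|\zeta\|^2+2|\mathcal C|+|(\theta,\dot A\theta)_n| .
\end{equation}
We have $\dot m_j=\ip{h_jw,\mu}=-\ip{\nabla h_j\cdot\nabla g,\mu}$, so $|\dot m_j|^2\leq\min\{I,J\}$. Since $(G_j''')^2\leq bG_j''$ and $|\theta|_n\leq\|u\|$,
\[
|(\theta,\dot A\theta)_n|\leq\sqrt{b\min\{I,J\}}\,(\theta,A\theta)_n^{1/2}|\theta|_n\leq\sqrt{b\min\{I,J\}}\,E .
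\]
Both $|v|$ and $|\nabla v|$ are bounded pointwise by $|A\theta|_n$, which is at most $a:=\sqrt{bE}$. Thus $|\mathcal C|\leq\sqrt{bI}\,E$. This proves \eqref{eq:energy} with the rate $3\sqrt{bI}$.

For the second rate, let $H$ be the Huber function with $H(0)=0$ and $H'(s)=\max\{-a,\min\{s,a\}\}$. Since $H'(v)=v$,
\[
u\nabla v=\nabla\big(uv+H(v)-H(r)\big)+\big(H'(r)-v\big)\nabla r .
\]
Moreover, $|uv+H(v)-H(r)|\leq2a|u|$ and $|H'(r)-v|\leq2a$. Integrating the first term by parts with $\nabla\cdot(\mu\nabla g)=w\mu$, we get
\[
2|\mathcal C|\leq4a\|u\|\|w\|+4a\sqrt I\,\|\nabla r\|\leq4\sqrt{bJ}\,E+8bIE+\tfrac12\|\nabla r\|^2 .
\]
Inserting this in \eqref{eq:energy0} finishes the proof.
\end{proof}

The integral of $\sqrt{I_t}$ is the Wasserstein length of the trajectory, which can be exponentially large in $1/\lambda$ when mass crosses a barrier. The integral of $\sqrt{J_t}$ behaves much better. For linear Fokker--Planck equations, $J_t$ is the temporal Fisher information. It is known to decrease in time \citep{ito2020}, and to be bounded by the entropy production divided by $t^2$ \citep{nishiyama2025}. The next proof gives a nonlinear counterpart of these facts.

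\begin{proposition}\label{prop:growth}
The total amplification $\Lambda_t=\exp(\int_0^t\gamma_s\rd s)$ satisfies $\Lambda_t\leq(1+t)\exp(7+85\cD_t)$.
\end{proposition}
\begin{proof}
The velocity $\nu=\partial_t\mu$ solves \eqref{eq:linear} with $\zeta=0$, $u=w$ and $E=J$. For this solution,
\[
J=\ip{rw,\mu}=-\ip{\nabla r\cdot\nabla g,\mu}\leq\sqrt I\,\|\nabla r\| .
\]
By \eqref{eq:energy}, $J$ remains zero once it vanishes. We may therefore work on the initial interval on which $J>0$, where also $I>0$. Using $5\sqrt{bJ}\leq J/(2I)+13bI$ in \eqref{eq:energy}, we obtain
\begin{equation}\label{eq:riccati}
\dot J\leq-\frac{J^2}{2I}+21bIJ .
\end{equation}
Write $\cD=\cD_t$. By the Cauchy--Schwarz inequality, $\int_0^{t\wedge1}\gamma\leq3\sqrt\cD\leq\frac32(1+\cD)$, so we may assume $t>1$.

The function $\tilde J_s=J_se^{-21\cD_s}$ satisfies $\frac{\rd}{\rd s}\tilde J^{-1}\geq1/(2I)$. If $J_1>0$, it follows that $\tilde J_1^{-1}\geq\frac12\int_0^1I^{-1}\geq b/(2\cD)$. In all cases, $bJ_1\leq2\cD e^{21\cD}$. Now set $\delta=1/(bt^2)$, divide \eqref{eq:riccati} by $J+\delta$, and integrate:
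\[
\int_1^t\frac{J^2}{I(J+\delta)}\,\rd s\leq42\cD+2\log\Big(1+\frac{J_1}\delta\Big)\leq88\cD+4\log t .
\]
Since $\sqrt J\leq\sqrt\delta+J/\sqrt{J+\delta}$, the Cauchy--Schwarz inequality gives
\[
\int_1^t\sqrt{bJ}\,\rd s\leq1+\sqrt{\cD(88\cD+4\log t)}\leq1+10\cD+2\sqrt{\cD\log t}.
\]
Hence $\log\Lambda_t\leq\frac32(1+\cD)+5+58\cD+10\sqrt{\cD\log t}$. The last term is at most $25\cD+\log t$.
\end{proof}

Linear stability transfers to the particle system at a polynomial cost. The proof, given in Appendix \ref{app:particles}, tests the empirical measure against a solution of the adjoint equation. The use of the linearized flow for this purpose follows \citet{delarue2021}.
\begin{proposition}\label{prop:particles}
Let $\varphi$ have bounded derivatives of all orders, with $|\varphi|\leq1$ and $|\nabla\varphi|\leq1$. Then
\[
\bE\big[\ip{\varphi,\mu_{\vX_t}-\mu_t}^2\big]\leq\frac{8b\Lambda_t}N+\frac{(2b(1+t)\Lambda_t)^C}{N^{4/3}} .
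\]
\end{proposition}
\begin{proof}[Proof of Theorem \ref{thm:finite}]
The first bound follows from Propositions \ref{prop:growth} and \ref{prop:particles} with $\varphi=h(\cdot,z)$. The drift of each particle differs from $-\nabla V_s$ by at most $b|\ip{h,\mu_{\vX_s}-\mu_s}|_n$. By Girsanov's theorem, the relative entropy of the path laws is at most
\begin{equation}\label{eq:girsanov}
\frac{Nb^2}4\int_0^t\bE\big[|\ip{h,\mu_{\vX_s}-\mu_s}|_n^2\big]\rd s .
\end{equation}
This gives the second bound after enlarging $C$.
\end{proof}

Theorem \ref{thm:finite} also indicates what an example for Theorem \ref{thm:lower} must do: it must gain a constant factor each time the objective decreases by $\lambda^2$. We let the neurons slide down a corrugated slope with $\Theta(1/\lambda)$ periods, each of height $\Theta(\lambda)$. On this slope there is a feature whose mean {\it increases} when the feature is added to the potential. A quadratic loss on this feature then creates an instability. Since the interaction has strength $1/\lambda$, a fraction $\Theta(\lambda)$ of the neurons is enough to sustain it. The other neurons wait on a plateau and reach the slope gradually by diffusion. The instability thus persists while $\Theta(1/\lambda)$ successive groups each pass $\Theta(1/\lambda)$ periods. The proof is in Appendix \ref{app:lower}.

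\section*{Conclusion and Discussion}
We showed that fluctuations around MFLD are controlled by the decrease of the objective, and that the optimal constant in uniform-in-time propagation of chaos is $\exp(\Theta(\lambda^{-2}))$. Together with \citet{nitanda2024}, this separates two tasks. A polynomial width suffices to reach the mean-field optimum, while a much larger width can be necessary to follow the mean-field trajectory that leads to it.

Our results concern continuous time and bounded smooth neurons. The lower bound uses a neuron designed for the purpose, and it exhibits an error polynomial in $\lambda$ rather than of constant order. We do not know whether the exponent $\lambda^{-2}$ is attained with a fixed standard activation such as tanh.

\begin{thebibliography}{99}\small
\bibitem[Arnese and Lacker(2026)]{arnese2026} Arnese, M. and Lacker, D. (2026). Sharp propagation of chaos for mean field Langevin dynamics, control, and games. arXiv:2603.10988.
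\bibitem[Bresch et~al.(2019)]{bresch2019} Bresch, D., Jabin, P.-E., and Wang, Z. (2019). On mean-field limits and quantitative estimates with a large class of singular kernels: application to the Patlak--Keller--Segel model. {\it C. R. Math.}, 357.
\bibitem[Chen et~al.(2022)]{chen2022} Chen, F., Ren, Z., and Wang, S. (2022). Uniform-in-time propagation of chaos for mean field Langevin dynamics. arXiv:2212.03050.
\bibitem[Chen et~al.(2020)]{chen2020} Chen, Z., Rotskoff, G., Bruna, J., and Vanden-Eijnden, E. (2020). A dynamical central limit theorem for shallow neural networks. {\it NeurIPS}.
\bibitem[Chewi et~al.(2024)]{chewi2024} Chewi, S., Nitanda, A., and Zhang, M.~S. (2024). Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv preprint.
\bibitem[Chizat(2022)]{chizat2022} Chizat, L. (2022). Mean-field Langevin dynamics: exponential convergence and annealing. {\it TMLR}.
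\bibitem[Chizat and Bach(2018)]{chizat2018} Chizat, L. and Bach, F. (2018). On the global convergence of gradient descent for over-parameterized models using optimal transport. {\it NeurIPS}.
\bibitem[Delarue and Tse(2021)]{delarue2021} Delarue, F. and Tse, A. (2021). Uniform in time weak propagation of chaos on the torus. arXiv:2104.14973.
\bibitem[Glasgow and Bruna(2026)]{glasgow2026} Glasgow, M. and Bruna, J. (2026). Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
\bibitem[Glasgow et~al.(2025)]{glasgow2025} Glasgow, M., Wu, D., and Bruna, J. (2025). Propagation of chaos in one-hidden-layer neural networks beyond logarithmic time. arXiv preprint.
\bibitem[Holley and Stroock(1987)]{holley1987} Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. {\it J. Stat. Phys.}, 46.
\bibitem[Hu et~al.(2021)]{hu2021} Hu, K., Ren, Z., \v{S}i\v{s}ka, D., and Szpruch, \L. (2021). Mean-field Langevin dynamics and energy landscape of neural networks. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 57.
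\bibitem[Ito and Dechant(2020)]{ito2020} Ito, S. and Dechant, A. (2020). Stochastic time evolution, information geometry, and the Cram\'er--Rao bound. {\it Phys. Rev. X}, 10.
\bibitem[Lacker and Le~Flem(2023)]{lacker2023} Lacker, D. and Le~Flem, L. (2023). Sharp uniform-in-time propagation of chaos. {\it Probab. Theory Related Fields}, 187.
\bibitem[Lindvall and Rogers(1986)]{lindvall1986} Lindvall, T. and Rogers, L.~C.~G. (1986). Coupling of multidimensional diffusions by reflection. {\it Ann. Probab.}, 14.
\bibitem[Mei et~al.(2018)]{mei2018} Mei, S., Montanari, A., and Nguyen, P.-M. (2018). A mean field view of the landscape of two-layer neural networks. {\it PNAS}, 115.
\bibitem[Nishiyama and Hasegawa(2025)]{nishiyama2025} Nishiyama, T. and Hasegawa, Y. (2025). Unified speed limits in classical and quantum dynamics via temporal Fisher information. arXiv:2504.04790.
\bibitem[Nitanda(2024)]{nitanda2024} Nitanda, A. (2024). Improved particle approximation error for mean field neural networks. {\it NeurIPS}.
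\bibitem[Nitanda et~al.(2025)]{nitanda2025} Nitanda, A., Lee, A., Tan Xing Kai, D., Sakaguchi, M., and Suzuki, T. (2025). Propagation of chaos for mean-field Langevin dynamics and its application to model ensemble. arXiv:2502.05784.
\bibitem[Nitanda et~al.(2022)]{nitanda2022} Nitanda, A., Wu, D., and Suzuki, T. (2022). Convex analysis of the mean field Langevin dynamics. {\it AISTATS}.
\bibitem[Suzuki et~al.(2023a)]{suzuki2023a} Suzuki, T., Nitanda, A., and Wu, D. (2023a). Uniform-in-time propagation of chaos for the mean-field gradient Langevin dynamics. {\it ICLR}.
\bibitem[Suzuki et~al.(2023b)]{suzuki2023b} Suzuki, T., Wu, D., and Nitanda, A. (2023b). Convergence of mean-field Langevin dynamics: time-space discretization, stochastic gradient, and variance reduction. {\it NeurIPS}.
\bibitem[Zia et~al.(2002)]{zia2002} Zia, R.~K.~P., Praestgaard, E.~L., and Mouritsen, O.~G. (2002). Getting more from pushing less: negative specific heat and conductivity in nonequilibrium steady states. {\it Am. J. Phys.}, 70.
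\end{thebibliography}

\appendix
\part*{\Large Appendix}
\section{Omitted Proofs}
Appendices \ref{app:particles}, \ref{app:uniform} and \ref{app:aux} use the normalization of Section \ref{sec:outline}. Throughout the appendix, $\varrho_s=\mu_{\vX_s}-\mu_s$.

\subsection{From linear stability to the particle system}\label{app:particles}
\begin{proof}[Proof of Proposition \ref{prop:particles}]
Fix $t$. We write $\Gamma$ for any quantity bounded by $(2b(1+t)\Lambda_t)^C$.

\medskip\noindent{\it Step 1: the adjoint equation.} For $s\leq t$, define $\psi_s$ by
\begin{equation}\label{eq:adjoint}
\psi_s=P_{s,t}\varphi-\int_s^tP_{s,s'}(A_{s'}q_{s'},h)_n\,\rd s',\qquad q_s=\big(\ip{\nabla h_j\cdot\nabla\psi_s,\mu_s}\big)_{j=1}^n .
\end{equation}
This is a linear Volterra equation for $q$ with a bounded continuous kernel, so it has a unique continuous solution. The function $\psi_s$ has bounded spatial derivatives of all orders, and
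\[
\partial_s\psi_s+\cA_s\psi_s=(A_sq_s,h)_n,\qquad\psi_t=\varphi .
\]
Let $\nu$ solve \eqref{eq:linear} with $u_0=\psi_0$ and $\zeta=-\nabla\psi$. Then
\[
\frac{\rd}{\rd s}\ip{\psi_s,\nu_s}=(A_sq_s,\theta_s)_n-(A_s\theta_s,q_s)_n+\|\nabla\psi_s\|_s^2=\|\nabla\psi_s\|_s^2 .
\]
Consequently,
\[
Q:=\|\psi_0\|_0^2+\int_0^t\|\nabla\psi_s\|_s^2\rd s=\ip{\varphi,\nu_t}\leq\sqrt{E_t}.
\]
Since $E_0\leq(1+b)\|\psi_0\|_0^2$ and $b\geq1$, Proposition \ref{prop:energy} gives $E_t\leq2b\Lambda_tQ$. Hence
\begin{equation}\label{eq:Q}
Q\leq2b\Lambda_t .
\end{equation}
In particular, $\int_0^t|q_s|_n\rd s\leq\sqrt{tQ}\leq\Gamma$. The function $(A_sq_s,h)_n$ and its gradient are bounded by $b|q_s|_n$. By \eqref{eq:adjoint} and Lemma \ref{lem:lipschitz}, we get $|\psi_s|+|\nabla\psi_s|\leq\Gamma$ pointwise. Hence also $\max_j|q_{s,j}|\leq\Gamma$.

\medskip\noindent{\it Step 2: decomposition of the error.} Set $\theta^N_s=\ip{h,\varrho_s}$ and $a_s=G'(m_s+\theta^N_s)-G'(m_s)$. Then
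\[
|a_{s,j}|\leq b|\theta^N_{s,j}|,\qquad|(a_s-A_s\theta^N_s)_j|\leq\tfrac b2|\theta^N_{s,j}|^2 .
\]
Each particle has drift $-\nabla V_s-\nabla(a_s,h)_n$. It\^o's formula gives
\begin{equation}\label{eq:decomposition}
\ip{\varphi,\varrho_t}=\ip{\psi_0,\varrho_0}+\cM_t-\mathcal R,
\end{equation}
where
\[
\cM_{t'}=\frac{\sqrt2}N\sum_{i=1}^N\int_0^{t'}\nabla\psi_s(X^i_s)\cdot\rd W^i_s,\qquad
\mathcal R=\int_0^t\Big[(a_s-A_s\theta_s^N,q_s)_n+\big(a_s,\ip{\nabla h\cdot\nabla\psi_s,\varrho_s}\big)_n\Big]\rd s .
\]

\medskip\noindent{\it Step 3: localization.} Let
\[
\tau=\inf\Big\{s:\int_0^s|\theta^N_{s'}|_n^2\rd s'\geq N^{-2/3}\Big\},
\]
viewed as a stopping time on path space. Up to time $s\wedge\tau$, the law of the particle system has a Girsanov density with respect to $N$ independent copies of MFLD. The martingale in its exponent has quadratic variation at most $b^2N^{1/3}/2$. The second moment of the density is therefore at most $\exp(b^2N^{1/3}/2)$. For a deterministic function $f$ with $|f|\leq1$, the Cauchy--Schwarz and Hoeffding inequalities give
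\[
\bP\big(|\ip{f,\varrho_s}|>x,\ s\leq\tau\big)\leq\sqrt2\exp\Big(\frac{b^2N^{1/3}}4-\frac{Nx^2}4\Big).
\]
Thus
\begin{equation}\label{eq:crude}
\big\|\ip{f,\varrho_s}\one_{s\leq\tau}\big\|_{L^8}\leq CbN^{-1/3}.
\end{equation}
On $\{t\leq\tau\}$, the Cauchy--Schwarz inequality in time yields
\[
|\mathcal R|\leq\Gamma N^{-2/3}+bN^{-1/3}\Big(\int_0^t|\ip{\nabla h\cdot\nabla\psi_s,\varrho_s}|_n^2\one_{s\leq\tau}\rd s\Big)^{1/2}.
\]
By \eqref{eq:crude} and Minkowski's inequality, $\|\mathcal R\one_{t\leq\tau}\|_{L^8}\leq\Gamma N^{-2/3}$.

Put $\Xi=\ip{\psi_0,\varrho_0}+\cM_{t\wedge\tau}$. The Hoeffding and Burkholder--Davis--Gundy inequalities give $\|\Xi\|_{L^8}\leq\Gamma N^{-1/2}$. It\^o's isometry and \eqref{eq:crude} give
\[
\bE[\Xi^2]\leq\frac{\|\psi_0\|_0^2}N+\frac2N\int_0^t\bE\big[\ip{|\nabla\psi_s|^2,\mu_{\vX_s}}\one_{s\leq\tau}\big]\rd s\leq\frac{2Q}N+\Gamma N^{-4/3}.
\]

\medskip\noindent{\it Step 4: removing the stopping time.} By \eqref{eq:decomposition} and Step 3, $\|\ip{\varphi,\varrho_t}\one_{t\leq\tau}\|_{L^8}\leq\Gamma N^{-1/2}$. Apply this at every time $s\leq t$ with $\varphi=h_j$ to obtain
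\[
\Big\|\int_0^{t\wedge\tau}|\theta^N_s|_n^2\rd s\Big\|_{L^4}\leq\frac\Gamma N .
\]
The integral equals $N^{-2/3}$ on $\{\tau<t\}$, so $\bP(\tau<t)\leq\Gamma N^{-4/3}$. Finally,
\[
\bE[\ip{\varphi,\varrho_t}^2]\leq2\bE[\Xi^2]+2\bE[\mathcal R^2\one_{t\leq\tau}]+4\bP(\tau<t)\leq\frac{4Q}N+\Gamma N^{-4/3},
\]
and \eqref{eq:Q} finishes the proof.
\end{proof}

\subsection{Uniform-in-time bounds}\label{app:uniform}
\begin{proof}[Proof of Theorem \ref{thm:uniform} and Corollary \ref{cor:tv}]
Put $\cD=b\Delta_0/\lambda$ and $\alpha_0=\varepsilon e^{-2b}$. By Lemma \ref{lem:longtime}, $b\int_t^\infty I_s\rd s\leq\cD e^{-2\alpha_0t}$. Let $T_0=\alpha_0^{-1}\log(1+\cD/\alpha_0)$. The Cauchy--Schwarz inequality on intervals of length $1/\alpha_0$ gives
\[
\int_{T_0}^\infty\sqrt{bI_s}\,\rd s\leq\sum_{k\geq0}\sqrt{\cD/\alpha_0}\;e^{-\alpha_0T_0-k}\leq1 .
\]
Together with Proposition \ref{prop:growth}, this shows that
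\[
\sup_t\Lambda_t\leq(1+\cD/\alpha_0^2)\,e^{10+85\cD}.
\]

Let $T_N=\alpha_0^{-1}\log(1+N\cD)$, so that $1+T_N\leq(1+\alpha_0^{-1})(1+\cD)(1+\log N)$. Any fixed power of $1+\log N$ is $O(N^{1/3})$. For $t\leq T_N$ and $\varphi=h(\cdot,z)$, Proposition \ref{prop:particles} therefore gives
\[
\bE[\ip{\varphi,\varrho_t}^2]\leq\frac{(1+\varepsilon^{-1})^Ce^{C(b+\cD)}}N .
\]
For $t\geq T_N$, Lemma \ref{lem:longtime} gives
\begin{equation}\label{eq:late}
\KL(\mu^{(N)}_t\|\mu_*^{\otimes N})\leq4b,\qquad\KL(\mu_t\|\mu_*)\leq1/N .
\end{equation}
By Lemma \ref{lem:entropy} and Pinsker's inequality, $\bE[\ip{\varphi,\varrho_t}^2]\leq Cb/N$ at these times. Returning to the original variables proves Theorem \ref{thm:uniform}.

For Corollary \ref{cor:tv}, we use Han's inequality: an exchangeable law $\mu^{(N)}$ satisfies
\[
\KL(\mu^{(N)}_{1:k}\|\mu^{\otimes k})\leq\tfrac kN\KL(\mu^{(N)}\|\mu^{\otimes N}).
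\]
For $t\leq T_N$, \eqref{eq:girsanov} and Theorem \ref{thm:uniform} give $\KL(\mu^{(N)}_t\|\mu_t^{\otimes N})\leq b^2T_NK_\infty$, and Pinsker's inequality applies. For $t\geq T_N$, \eqref{eq:late} shows that both $\mu^{(N)}_{t,1:k}$ and $\mu_t^{\otimes k}$ are within $C\sqrt{bk/N}$ of $\mu_*^{\otimes k}$ in total variation.
\end{proof}

\subsection{The lower bound}\label{app:lower}
The notation of this subsection is independent of Section \ref{sec:outline}. We put $\beta=1/\lambda$ and use $\lambda t$ as the time variable, so that the noise is $\sqrt2\,\rd W$. We set $T=\beta^2$ and $\varepsilon=2\beta\lambda'=2\beta^{-5}$. All limits are taken as $\beta\to\infty$.

\paragraph{A periodic diffusion with negative response.}
Negative response is a familiar feature of driven steady states \citep{zia2002}. We need an explicit instance. Let $f(x)=a(2+\sin x)$ with $a>0$, and let $\bar P_u$ be the semigroup of $\bar\cA=\partial^2+f\partial$ on $2\pi$-periodic functions. Its invariant density $\varpi$ satisfies $f\varpi-\varpi'=j$ for a constant $j$. Evaluating this identity at the extrema of $\varpi$ shows that $j>0$ and $j/(3a)\leq\varpi\leq j/a$.

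Fix a nonzero smooth periodic function $\upsilon$, supported in $(-1,1)$ modulo $2\pi$. Define
\[
p=(1-\bar\cA)\upsilon,\qquad k_0(u)=\tfrac12e^{-u}\ip{(\bar P_up)'p'+(\bar P_up)p,\varpi}\quad(u\geq0).
\]
We have $\int_0^\infty e^{-u}\bar P_up\,\rd u=\upsilon$ and $p'=(1-\bar\cA)\upsilon'-f'\upsilon'$. Invariance gives $-\ip{g\bar\cA g,\varpi}=\ip{g'^2,\varpi}$ for every smooth periodic $g$. Since $f'\geq a/2$ on $(-1,1)$,
\[
2\int_0^\infty k_0(u)\rd u=\ip{\upsilon''^2+2\upsilon'^2+\upsilon^2-f'\upsilon'^2,\varpi}\leq\frac ja\int_{-1}^1\Big(\upsilon''^2+2\upsilon'^2+\upsilon^2-\frac a6\upsilon'^2\Big)\rd x .
\]
We fix $a$ so large that this is negative.

Since $|k_0(u)|\leq Ce^{-u}$, the Laplace transform $\hat k_0(z)=\int_0^\infty e^{-zu}k_0(u)\rd u$ is analytic for $\mathrm{Re}\,z>-1$. The function $\omega\mapsto\mathrm{Im}\,\hat k_0(i\omega)$ is real analytic. It is not identically zero, because the sine transform is injective. It thus has only countably many zeros. We can therefore fix $\kappa>0$ such that $k=\kappa k_0$ satisfies $1+\hat k(0)<0$ and $1+\hat k(i\omega)\neq0$ for all real $\omega$. The transform $\hat k$ vanishes at infinity along the imaginary axis and along the positive real axis. Hence
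\begin{equation}\label{eq:spectrum}
c_0:=\inf_{\omega\in\bR}|1+\hat k(i\omega)|>0,\qquad1+\hat k(\rho_0)=0\quad\text{for some }\rho_0>0 .
\end{equation}

\paragraph{The plateau and the slope.}
Fix smooth functions $\omega_1,\omega_2:\bR\to[0,1]$. The first is supported in $[1,8]$ and equals $1$ on $[2,7]$. The second is supported in $[3,6]$ and equals $1$ on $[4,5]$. For $x=(x_1,x_2)\in\bR^2$, define
\[
f_\beta(x_1)=f(x_1)\omega_1(x_1/\beta),\qquad\chi(x_1)=\beta^{-2(1-\omega_2(x_1/\beta))},\qquad\varphi(x)=\chi(x_1)p(x_1)\sin x_2 .
\]
Thus $\chi=1$ on $[4\beta,5\beta]$ and $\chi=\beta^{-2}$ outside $[3\beta,6\beta]$. Each derivative of $\log\chi$ is $O(\beta^{-1}\log\beta)$. Consider the diffusion
\begin{equation}\label{eq:SY}
\rd S_t=(f_\beta(S_t)-\varepsilon S_t)\rd t+\sqrt2\,\rd B_t,\qquad\rd Y_t=-\varepsilon Y_t\rd t+\sqrt2\,\rd B'_t,
\end{equation}
driven by independent Brownian motions and started from $\mathcal N(0,I_2)$. Denote its law by $\mu_t$, its semigroup by $P_u$, and the semigroup of $S$ by $P^S_u$. Put $q(t)=\bE[\chi^2(S_t)]$.

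\begin{lemma}\label{lem:mass}
For large $\beta$ and $t\in[T/2,2T]$,
\[
c\leq\beta q(t)\leq C,\qquad\beta|q(t)-q(T)|\leq C\big(|t-T|/T+\beta^{-1}\big).
\]
\end{lemma}
\begin{proof}
Let $S^0$ solve the first equation of \eqref{eq:SY} with $\varepsilon=0$. Then $\bE[(S^0_t)^2]\leq C\beta^4$ for $t\leq2T$. By Girsanov's theorem and Pinsker's inequality, replacing $S$ by $S^0$ changes $q(t)$ by $O(\varepsilon\beta^3)=O(\beta^{-2})$.

The event $\{|S_0|>\beta/2\}$ has exponentially small probability. On its complement, $S^0$ has no drift and $\chi^2(S^0)=\beta^{-4}$ until $S^0$ hits $\beta$. The hitting time has the sub-probability density
\[
\phi(t)=\bE\Big[\one_{|S_0|\leq\beta/2}\frac{\beta-S_0}{\sqrt{4\pi t^3}}\exp\Big(-\frac{(\beta-S_0)^2}{4t}\Big)\Big]\one_{t>0}.
\]
By scaling, $\phi\leq C\beta^{-2}$ and $|\phi'|\leq C\beta^{-4}$ everywhere, and $\phi\geq c\beta^{-2}$ on $[T/4,2T]$. The strong Markov property gives
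\[
q(t)=\int_0^{2T}\phi(t-u)q_1(u)\rd u+O(\beta^{-2}),\qquad q_1(u)=\bE[\chi^2(S^0_u)\mid S^0_0=\beta].
\]
It remains to show that $\int_0^{2T}q_1\leq C\beta$ and $\int_0^{T/4}q_1\geq c\beta$.

Let $\Psi(x)=\int_{-\infty}^x(\chi^2-\beta^{-4})$. Then $0\leq\Psi\leq3\beta$, $\Psi(\beta)=0$, and $\Psi\geq\beta/2$ on $[5\beta,\infty)$. For large $\beta$,
\[
\tfrac a2\chi^2-a\beta^{-4}\leq\Psi''+f_\beta\Psi'\leq4a\chi^2 .
\]
Dynkin's formula and the left inequality give $\int_0^{2T}q_1\leq C\beta$. The right inequality gives
\[
4a\int_0^{T/4}q_1\geq\tfrac\beta2\,\bP(S^0_{T/4}\geq5\beta\mid S_0^0=\beta)\geq c\beta,
\]
where the last step uses $S^0_u\geq\beta+\sqrt2B_u$.
\end{proof}

\begin{lemma}\label{lem:kernel}
For large $\beta$ and $u\leq2T$,
\[
|P_u\varphi(x)|+|\nabla P_u\varphi(x)|\leq Ce^{-u/4}\chi(x_1).
\]
Moreover, for each fixed $U$, uniformly in $u\leq U$ and $s\in[3T/4,5T/4]$,
\begin{equation}\label{eq:kernel}
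\ip{\nabla P_u\varphi\cdot\nabla\varphi,\mu_s}=q(s)k_0(u)+o(1/\beta).
\end{equation}
\end{lemma}
\begin{proof}
We have
\[
P_u\varphi(x)=P^S_u(\chi p)(x_1)\,e^{-\sigma_u}\sin(e^{-\varepsilon u}x_2),\qquad\sigma_u=\frac{1-e^{-2\varepsilon u}}{2\varepsilon}\geq\frac u2 .
\]
The generator of $S$ maps $\chi^2$ to a function bounded by $o(1)\chi^2$. Hence $P^S_u\chi^2\leq e^{u/2}\chi^2$ for large $\beta$. The derivative of the drift is bounded uniformly in $\beta$, and
\begin{equation}\label{eq:derivative}
(P^S_ug)'(x_1)=\bE\Big[g'(S_u)\exp\Big(\int_0^u(f_\beta'(S_v)-\varepsilon)\rd v\Big)\,\Big|\,S_0=x_1\Big].
\end{equation}
This gives $|(P^S_u(\chi p))'|\leq C\chi$ for $u\leq1$. For $u\geq1$ we use Bismut's estimate $|(P^S_1g)'|\leq C(P^S_1g^2)^{1/2}$ with $g=P^S_{u-1}(\chi p)$. In both cases, $P^S_u(\chi p)$ and its derivative are bounded by $Ce^{u/4}\chi$. This proves the first claim.

Next, let $i\in\{1,2\}$. Uniformly in $u\leq U$, $x_1\in[3\beta,6\beta]$ and $g$ in a bounded set of periodic $C^2$ functions,
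\begin{equation}\label{eq:local}
\chi^{-i}P^S_u(\chi^ig)-\bar P_ug\to0,\qquad\chi^{-i}\big(P^S_u(\chi^ig)\big)'-(\bar P_ug)'\to0 .
\end{equation}
To see this, start $S$ and the periodic diffusion at $x_1$ and drive them by the same Brownian motion. Outside an event of probability $o(\beta^{-4})$, both stay within $\sqrt\beta$ of $x_1$ up to time $U$. In that region, the two drifts and their derivatives differ by $O(\varepsilon\beta)$, and $\chi/\chi(x_1)=1+o(1)$. On the exceptional event we use $\chi^i/\chi^i(x_1)\leq\beta^4$. Gr\"onwall's inequality and \eqref{eq:derivative} now give \eqref{eq:local}.

The variable $Y_s$ is a centered Gaussian, independent of $S_s$, with variance of order $\beta^2$. Hence both $\bE[\sin(e^{-\varepsilon u}Y_s)\sin Y_s]$ and $\bE[\cos(e^{-\varepsilon u}Y_s)\cos Y_s]$ tend to $1/2$. The region $x_1\notin[3\beta,6\beta]$ contributes $O(\beta^{-4})$ to all the integrals involved. By \eqref{eq:local} and Lemma \ref{lem:mass}, the left side of \eqref{eq:kernel} equals
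\[
\bE[(\chi^2g_u)(S_s)]+o(1/\beta),\qquad g_u=\tfrac12e^{-u}\big((\bar P_up)'p'+(\bar P_up)p\big).
\]
For any fixed $v>0$, the Markov property and \eqref{eq:local} turn this into $\bE[(\chi^2\bar P_vg_u)(S_{s-v})]+o(1/\beta)$. Lemma \ref{lem:mass} gives $q(s-v)=q(s)+o(1/\beta)$. As $v\to\infty$, $\bar P_vg_u$ converges uniformly to $\ip{g_u,\varpi}=k_0(u)$. Letting first $\beta\to\infty$ and then $v\to\infty$ proves \eqref{eq:kernel}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
{\it Step 1: the network.} Let $\gamma=\kappa/q(T)$, which is of order $\beta$ by Lemma \ref{lem:mass}. Take $\mathcal Z=\{z_1,z_2\}$, the labels $y_1=1$ and $y_2=0$, and
\[
\ell(\hat y,y)=y\hat y^2+2(1-y)\hat y,\qquad h(x,z_1)=\sqrt{\gamma/\beta}\;\varphi(x),\qquad h(x,z_2)=-\frac1\beta\int_0^{x_1}f_\beta .
\]
The neuron and each of its derivatives are bounded uniformly in $\beta$. Thus Assumption \ref{ass} holds with fixed $L,R,M$. Up to an additive constant,
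\[
\cL(\mu)=F_0(\mu)+\lambda\KL\big(\mu\,\|\,\mathcal N(0,\varepsilon^{-1}I_2)\big),
\]
so $\Delta_0\leq C+C\lambda\log\beta\leq C$.

The drift at a distribution $\mu$ is the drift of \eqref{eq:SY} plus $-\gamma\ip{\varphi,\mu}\nabla\varphi$. The law $\mu_t$ of \eqref{eq:SY} is even in $x_2$, so $\ip{\varphi,\mu_t}=0$. By uniqueness, $\mu_t$ is the law of MFLD.

Set $Z_t=\ip{\varphi,\mu_{\vX_t}}$. Since $\gamma/\beta\geq c$, it suffices to show that
\begin{equation}\label{eq:contradiction}
\sup_{t\leq2T}\bE[Z_t^2]\leq\beta^{-9}
\end{equation}
is impossible when $\beta$ is large and $N\leq e^{c\beta^2}$. Assume that \eqref{eq:contradiction} holds.

\medskip\noindent{\it Step 2: an integral equation.} Since $\bE[Z_0^2]\geq c\beta^{-4}/N$, we have $N\geq c\beta^5$. By Girsanov's theorem, $\KL(\mu^{(N)}_s\|\mu_s^{\otimes N})\leq CN\gamma^2T\beta^{-9}$ for $s\leq2T$. Lemma \ref{lem:entropy} then gives, for every bounded deterministic $g$,
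\begin{equation}\label{eq:close}
\bE[\ip{g,\varrho_s}^2]\leq C\beta^{-5}\sup|g|^2\qquad(s\leq2T).
\end{equation}
It\^o's formula applied to $P_{t-s}\varphi(X^i_s)$ yields
\begin{equation}\label{eq:volterra}
Z_t+\int_0^tK^N(t,s)Z_s\rd s=\ip{P_t\varphi,\mu_{\vX_0}}+\xi_t,
\end{equation}
where
\[
K^N(t,s)=\gamma\ip{\nabla P_{t-s}\varphi\cdot\nabla\varphi,\mu_{\vX_s}},\qquad\xi_t=\frac{\sqrt2}N\sum_{i=1}^N\int_0^t\nabla P_{t-s}\varphi(X^i_s)\cdot\rd W^i_s .
\]
Let $K(t,s)$ be the same kernel with $\mu_s$ in place of $\mu_{\vX_s}$.

Extend $k$ by zero to negative times. Fix $0<\rho\leq\min\{1/8,\rho_0/2\}$ such that $\int_0^\infty|k(u)|(e^{\rho u}-1)\rd u\leq c_0/2$, and set
\[
\|x\|_\rho^2=\int_\bR e^{-2\rho|t-T|}x(t)^2\rd t .
\]
Commuting the weight $e^{-\rho|t-T|}$ with convolution by $k$ produces an error of $L^2$ norm at most $\frac{c_0}2\|x\|_\rho$. By Plancherel's theorem and \eqref{eq:spectrum},
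\begin{equation}\label{eq:inverse}
\|x\|_\rho\leq\frac2{c_0}\|x+k*x\|_\rho\qquad(x\in L^2(\bR)).
\end{equation}

Let $\eta\in(0,1/4]$ be a small constant, to be fixed at the end. The constants $c,C$ below do not depend on $\eta$. Suppose that $N\leq e^{\rho\eta T}$, and put
\[
\cW=[T-\eta T,T+\eta T],\qquad\bar Z=Z\one_\cW,\qquad\delta=(\beta N)^{-1/2}.
\]
On the whole real line, \eqref{eq:volterra} gives
\begin{equation}\label{eq:line}
\bar Z+k*\bar Z=\xi\one_\cW+\mathsf E\bar Z+\mathsf r .
\end{equation}
Here $\mathsf E$ is the integral operator with kernel $k(t-s)-K^N(t,s)$, restricted to $s\leq t$ in $\cW$. The remainder $\mathsf r$ vanishes to the left of $\cW$ and equals $k*\bar Z$ to the right of $\cW$. On $\cW$,
\[
\mathsf r(t)=\ip{P_t\varphi,\mu_{\vX_0}}-\int_0^{T-\eta T}K^N(t,s)Z_s\rd s .
\]

\medskip\noindent{\it Step 3: the error terms are smaller than the noise.} We have $|Z|\leq C$, and Lemma \ref{lem:kernel} gives $|K^N(t,s)|\leq C\beta e^{-(t-s)/4}$. So $|\mathsf r(t)|\leq C\beta e^{-(t-T+\eta T)/4}$ on $\cW$, and $|\mathsf r(t)|\leq Ce^{-(t-T-\eta T)}$ to its right. It follows that
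\[
\|\mathsf r\|_\rho\leq C\beta e^{-\rho\eta T}=o(\delta).
\]

For $s\leq t$ in $\cW$, Lemmas \ref{lem:mass} and \ref{lem:kernel} give $|K(t,s)|\leq Ce^{-(t-s)/4}$. The same lemmas and dominated convergence give
\[
\int_0^{2\eta T}e^{\rho u}\sup_{s\in\cW}|K(s+u,s)-k(u)|\,\rd u\leq C\eta+o(1).
\]
By \eqref{eq:close},
\[
\bE\iint_{s\leq t,\ s,t\in\cW}e^{2\rho(t-s)}|K^N(t,s)-K(t,s)|^2\rd s\,\rd t\leq C\gamma^2T\beta^{-5}=o(1).
\]
We apply Young's inequality to the part $k-K$ of the kernel, and the Hilbert--Schmidt bound to the part $K-K^N$. With probability $1-o(1)$, the operator norm of $\mathsf E$ for $\|\cdot\|_\rho$ is then at most $C\eta$.

For $t\in\cW$, It\^o's isometry, Lemmas \ref{lem:mass} and \ref{lem:kernel}, and \eqref{eq:close} give
\[
\bE[\xi_t^2]\leq\frac CN\int_0^te^{-(t-s)/2}\,\bE[\ip{\chi^2,\mu_{\vX_s}}]\rd s\leq C\delta^2 .
\]
Thus $\|\xi\one_\cW\|_\rho\leq C\delta$ with probability at least $3/4$. For small $\eta$, we can absorb $\mathsf E\bar Z$ when applying \eqref{eq:inverse} to \eqref{eq:line}. With probability at least $2/3$, we get $\|\bar Z\|_\rho\leq C\delta$ and hence
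\begin{equation}\label{eq:small}
\|\mathsf E\bar Z+\mathsf r\|_\rho\leq C\eta\delta .
\end{equation}

\medskip\noindent{\it Step 4: the noise excites the unstable mode.} Multiply \eqref{eq:line} by $e^{-\rho_0(t-T)}$ and integrate over $t>T$. On the left, the values of $\bar Z$ after time $T$ appear with the factor $1+\hat k(\rho_0)=0$. What remains is measurable with respect to the $\sigma$-field $\cF_T$ of the past at time $T$. By the stochastic Fubini theorem, the contribution of $\xi\one_\cW$ is an $\cF_T$-measurable variable plus
\[
\cM=\frac{\sqrt2}N\sum_{i=1}^N\int_T^{T+\eta T}\nabla\psi_s(X^i_s)\cdot\rd W^i_s,\qquad\psi_s=\int_s^{T+\eta T}e^{-\rho_0(t-T)}P_{t-s}\varphi\,\rd t .
\]
Since $\rho<\rho_0$, \eqref{eq:small} shows that some $\cF_T$-measurable variable $\Upsilon$ satisfies
\begin{equation}\label{eq:concentrated}
\bP(|\cM-\Upsilon|\leq C\eta\delta)\geq2/3 .
\end{equation}

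On the other hand, $|\nabla\psi_s|\leq Ce^{-\rho_0(s-T)}\chi$. By \eqref{eq:close}, the quadratic variation of $\cM/\delta$ equals $\sigma^2+o(1)$ in probability, where
\[
\sigma^2=2\beta\int_T^{T+\eta T}\ip{|\nabla\psi_s|^2,\mu_s}\rd s
\]
is deterministic. Uniformly in $s\in[T,T+1]$, Lemmas \ref{lem:mass} and \ref{lem:kernel} give
\[
\gamma\ip{\nabla\psi_s\cdot\nabla\varphi,\mu_s}=e^{-\rho_0(s-T)}\hat k(\rho_0)+o(1)=-e^{-\rho_0(s-T)}+o(1),\qquad\ip{|\nabla\varphi|^2,\mu_s}\leq C/\beta .
\]
By the Cauchy--Schwarz inequality, $\ip{|\nabla\psi_s|^2,\mu_s}\geq c/\beta$ on this interval. Hence $\sigma^2\geq c$.

The Dambis--Dubins--Schwarz theorem provides a Brownian motion $\tilde B$, independent of $\cF_T$, such that $\cM/\delta-\tilde B_{\sigma^2}\to0$ in probability. The density of $\tilde B_{\sigma^2}$ is at most $C$. The probability in \eqref{eq:concentrated} is therefore at most $C\eta+o(1)$. For a small fixed $\eta$ and all large $\beta$, this is a contradiction.

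All the estimates are uniform in $N\leq e^{\rho\eta\beta^2}$. The horizon $2T$ is $2\lambda^{-3}$ in the original time variable, so the theorem holds with $c=\rho\eta$.
\end{proof}

\section{Auxiliary results}\label{app:aux}
The first lemma provides the regularity used in Section \ref{sec:outline}.
\begin{lemma}\label{lem:regularity}
Let $u_0$ and $\zeta_t$ be smooth and bounded, with bounded spatial derivatives of all orders, uniformly on a compact time interval. Let $\zeta_t$ and its spatial derivatives be continuous in $t$. Then \eqref{eq:linear} has a classical solution with $\nu_0=u_0\mu_0$. The density $\mu_t$ is smooth and positive. For every multi-index $k$ and every $p<\infty$, the functions $\partial^k\mu_t/\mu_t$ and $\partial^k\nu_t/\mu_t$ are bounded in $L^p(\mu_t)$, uniformly on the interval.
\end{lemma}
\begin{proof}
First prescribe a continuous function $\theta_t$ and set $v_t=(A_t\theta_t,h)_n$. For $|\vartheta|\leq1$, let $\Phi^\vartheta_t$ be the inverse of the stochastic flow with drift $-\nabla V_t-\vartheta(\nabla v_t+\zeta_t)$ and noise $\sqrt2\,\rd W_t$. The noise is additive, and the derivatives of the drift are bounded. Hence all derivatives of $\Phi^\vartheta_t$ of positive order in $(x,\vartheta)$ have deterministic bounds, as does $|\log\det\nabla\Phi_t^\vartheta|$. The corresponding Fokker--Planck equation, started from $(1+\vartheta u_0)\mu_0$, has the solution
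\[
\mu^\vartheta_t(x)=\bE\big[((1+\vartheta u_0)\mu_0)(\Phi^\vartheta_t(x))\det\nabla\Phi^\vartheta_t(x)\big].
\]
By Assumption \ref{ass} and Sobolev embedding, $\mu_0$ is a Schwartz function. We may thus differentiate under the expectation. The function $\nu_t=\partial_\vartheta\mu^\vartheta_t|_{\vartheta=0}$ solves the differential equation in \eqref{eq:linear} with the prescribed $v_t$. With a constant $C_k$ depending on the problem and the interval,
\[
|\partial^k\mu_t(x)|+|\partial^k\nu_t(x)|\leq C_k\,\mu_t(x)\,\bE\big[(1+|X_0|)^{C_k}\mid X_t=x\big].
\]
Jensen's inequality gives the $L^p$ bounds. Finally, the constraint $\theta_t=\ip{h,\nu_t}$ reads
\[
\theta_t=\ip{P_{0,t}h,\nu_0}-\int_0^t\ip{\nabla P_{s,t}h\cdot(\nabla v_s+\zeta_s),\mu_s}\rd s .
\]
This linear Volterra equation has a bounded continuous kernel, and hence a continuous solution.
\end{proof}
The equations express time derivatives through spatial derivatives, with coefficients of at most linear growth. Since $\mu_t$ has all moments, the same bounds hold for $\partial_t\mu_t$, $\partial_t^2\mu_t$ and $\partial_t\nu_t$. By Fubini's theorem, $\cL(\mu_t)$, $E_t$ and $J_t$ are absolutely continuous. Each vector field that we integrate by parts is integrable together with its divergence, so no boundary terms occur.

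\begin{lemma}\label{lem:lipschitz}
If $|\varphi|\leq1$ and $|\nabla\varphi|\leq1$, then $|\nabla P_{s,t}\varphi|\leq2b$ for all $s\leq t$.
\end{lemma}
\begin{proof}
The drift is $-\varepsilon x$ plus a field bounded by $b$. Couple two copies by reflection \citep{lindvall1986}. Until they meet, their distance $\rho_t$ has drift at most $2b$ and noise $2\sqrt2\,\rd B_t$. Hence $1-e^{-b\rho_t/2}$ is a supermartingale. At distance $\rho$, the values of $\varphi$ differ by at most $\min\{2,\rho\}\leq4(1-e^{-b\rho/2})$. Therefore
\[
|P_{s,t}\varphi(x)-P_{s,t}\varphi(x')|\leq4(1-e^{-b|x-x'|/2})\leq2b|x-x'|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:entropy}
If $|f|\leq1$ and $\vX\sim\mu^{(N)}$, then
\[
\bE[\ip{f,\mu_\vX-\mu}^2]\leq\frac4N\big(\KL(\mu^{(N)}\|\mu^{\otimes N})+1\big).
\]
\end{lemma}
\begin{proof}
Under $\mu^{\otimes N}$, Hoeffding's lemma gives $\bE\exp(N\ip{f,\mu_\vX-\mu}^2/4)\leq\sqrt2$. The claim follows from the Donsker--Varadhan inequality.
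\end{proof}

The last lemma collects the known long-time estimates, stated in the normalized time variable.
\begin{lemma}[\citealp{nitanda2022,chizat2022,nitanda2025}]\label{lem:longtime}
Suppose Assumption \ref{ass} holds and $\lambda'>0$, and let $\alpha_0=\varepsilon e^{-2b}$. Then
\[
\lambda\KL(\mu_t\|\mu_*)\leq\cL(\mu_t)-\cL(\mu_*)\leq e^{-2\alpha_0t}\Delta_0,\qquad
\KL(\mu^{(N)}_t\|\mu_*^{\otimes N})\leq2b+e^{-2\alpha_0t}\Big(\frac{N\Delta_0}\lambda+\frac b2\Big).
\]
\end{lemma}
We check the hypotheses of the cited results. The first estimate requires an LSI for the measures proportional to $\exp(-\frac1\lambda\frac{\delta F(\mu)}{\delta\mu})$. The second is Lemma 1 and Theorem 1 of \citet{nitanda2025}, and requires an LSI for the one-particle conditional laws of the minimizer of $\cL^{(N)}$. All these measures are perturbations of $\mathcal N(0,\varepsilon^{-1}I_d)$ by a potential of oscillation at most $2b$. By \citet{holley1987}, they satisfy the LSI with constant $\alpha_0$.

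When one particle is replaced, the Bregman divergence of $F_0$ between the two empirical measures is at most $2LR^2/N^2$. This gives the term $2b$. The term $b/2$ comes from $\cL^{(N)}(\mu_0^{\otimes N})-N\cL(\mu_0)\leq LR^2/2$, which is the variance computation of \citet{nitanda2024} applied to $\mu_0$.

\end{document}
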